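\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\maj}{maj}

\begin{document}

\title[The critical degree for spurious memories]{The critical degree for spurious memories\\ in Hopfield networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Dense Hopfield model, modern Hopfield model, mixed memories, spurious states, threshold functions, Poisson approximation}

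\begin{abstract}
We study the local minima of Hopfield models with $N$ binary neurons, $M$ independent unbiased patterns and a steep activation function. The main examples are the dense model of even degree $p$, which may depend on $N$, and the modern model with activation $e^{\beta Nx}$. Gayrard constructed a family of states, the mixed memories, and conjectured that there are no other local minima. We prove this for all sufficiently steep activations, in three explicit ranges of $M$. For the dense model with $M$ fixed it suffices that $p\geq 2^{M+1}\ln M+1$, and the factor $2^M$ cannot be avoided.

We then find the degree at which spurious minima disappear altogether. If $M\to\infty$ and $\ln M\ll p\ll N$, the dense model has no spurious local minimum with probability $\exp\bigl(-\pi M^3N/(24\sqrt3\,p^2)\bigr)+o(1)$. For $p\sim\kappa N$ there is a second transition at $\kappa=\frac14\ln 2$. Below this value spurious minima first appear when $M$ is of order $N^{1/3}$. Above it, exponentially many patterns can be stored without creating any. The modern model has the same transition at $\beta=\frac12\ln2$.
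\end{abstract}

\maketitle

\section{Introduction}

\subsection{Hopfield models}

Let $\xi^1,\dots,\xi^M$ be \emph{patterns} in $\Sigma_N=\{-1,1\}^N$, whose coordinates are taken from an infinite array of independent symmetric signs. A Hopfield model with \emph{activation function} $F$ stores them in the energy
\begin{equation}\label{energy}
E_{N,M}(\sigma)=-\sum_{\mu=1}^MF\bigl(m_\mu(\sigma)\bigr),\qquad m_\mu(\sigma)=\frac1N\sum_{i=1}^N\xi^\mu_i\sigma_i,\qquad\sigma\in\Sigma_N.
\end{equation}
The numbers $m_\mu(\sigma)$ are the \emph{overlaps}. Write $\sigma^{(i)}$ for $\sigma$ with its $i$-th spin reversed. We call $\sigma$ a \emph{local minimum} if $E_{N,M}(\sigma^{(i)})\geq E_{N,M}(\sigma)$ for all $i$, and a \emph{strict} one if all these inequalities are strict. Strict local minima are the fixed points of the update rule of Krotov and Hopfield \cite{KH16}. When $F$ is even, $-\xi^\mu$ is stored together with $\xi^\mu$. By a \emph{signed pattern} we therefore mean one of the $\pm\xi^\mu$ if $F$ is even, and one of the $\xi^\mu$ otherwise. A local minimum that is not a signed pattern is \emph{spurious}.

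Retrieval proceeds by reversing single spins as long as this lowers the energy. It returns a stored pattern from every initial condition exactly when there is no spurious minimum.

The \emph{classical} model \cite{Hop}, with $F(x)=x^2/2$, is far from this ideal. Amit, Gutfreund and Sompolinsky \cite{AGS} found that majority votes of an odd number of patterns are stable, as are certain asymmetric mixtures. Rigorous results on the majorities were obtained in \cite{KP,BR}. Steeper activations lead to the \emph{dense} model $F(x)=x^p/p$ \cite{New,KH16} and to the \emph{modern} model $F(x)=e^{\beta Nx}$ \cite{DHLUV}. They store polynomially and exponentially many patterns, respectively (see also \cite{LM,AABS}). These capacity results concern neighbourhoods of the patterns and leave the rest of the landscape open. Numerical work \cite{KH16,KH18} suggests that raising the degree also weakens the spurious minima. For continuous neurons, Dembo and Zeitouni \cite{DZ} designed special potentials that have none, and the instability of mixtures is discussed in \cite{RT,CEB}.

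The work closest to ours is that of Gayrard \cite{G}. She constructed an explicit family of \emph{mixed memories}, common to all activation functions. She showed that in the dense model of any fixed degree $p\geq3$ all of them are local minima, up to loads of order $N^{p-1}/\ln N$, and she conjectured that her family contains every local minimum. Two questions arise. Is the list complete? And since no fixed degree removes the mixed memories, which degree does?

We show that the list is complete once the activation is steep enough, and we answer the second question. For even $p$ and $\ln M\ll\min\{p,N\}$, the last spurious minimum of the dense model disappears when $p$ reaches the order of
\[
\min\bigl\{M^{3/2}\sqrt N,\ N\bigr\}.
\]
When $1\ll M\ll N^{1/3}$ the transition is described by an explicit Poisson law. When $M\gg N^{1/3}$ it is sharp and occurs at $p=\frac14N\ln2$. Here and below $u\ll v$ means that $u/v\to0$ as $N\to\infty$, and $u\asymp v$ that $u/v$ is bounded away from $0$ and $\infty$.

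\subsection{Main results}

Both $F$ and $M\geq2$ may depend on $N$.

\begin{definition}[Steep activations]
Let $s>0$. A function $F\in C^1([-2,2])$ is \emph{$s$-steep} if $x\mapsto e^{-sx}F'(x)$ is positive and non-decreasing on $J$, where $J=(0,2]$ if $F$ is even and $J=[-2,2]$ otherwise.
\end{definition}

An $s$-steep function is $s'$-steep for every $0<s'\leq s$. For the sharp results we specialise to models of \emph{degree} $p=p(N)>1$ and \emph{profile} $g$. By this we mean that, up to a positive factor,
\begin{equation}\label{profile}
F'(x)=e^{(p-1)g(x)},\qquad x\in J,
\end{equation}
where $g\in C^1(J)$ is concave, does not depend on $N$, and has $g'(2)>0$. Such an $F$ is $s$-steep with $s=(p-1)g'(2)$. The dense model of even degree $p$ has $g(x)=\ln x$. The modern model has $g(x)=x$ and $p-1=\beta N$. Odd powers are not convex and are not covered, so ``dense'' always refers to even $p$.

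\subsubsection{Local minima are mixed memories}

We recall Gayrard's family in the form of a voting rule.

\begin{definition}[Mixed memories \cite{G}]
Take $n$ signed patterns with distinct indices and divide them into non-empty blocks $B_1,\dots,B_\ell$ of sizes $n_1,\dots,n_\ell$, where $n_1,\dots,n_{\ell-1}$ are even and $n_\ell$ is odd. The associated \emph{mixed memory} has as its $i$-th spin the sign of the first non-zero term of the sequence $\bigl(\sum_{\zeta\in B_k}\zeta_i\bigr)_{1\leq k\leq\ell}$. It is \emph{symmetric} if $\ell=1$, that is, if it is a majority vote.
\end{definition}

If $\ell\geq2$ and $n_\ell=1$, merging the last two blocks gives the same configuration. We thus always take $n_\ell\geq3$ when $\ell\geq2$. For fixed blocks, the overlap with a member of $B_k$ converges to
\[
\gamma^{(k)}=\prod_{j\leq k}\alpha^{(n_j)},\qquad\text{where}\quad\alpha^{(n)}=2^{1-n}\binom{n-1}{\lfloor (n-1)/2\rfloor},
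\]
and the remaining overlaps converge to zero. Note that $\alpha^{(n)}\leq\alpha^{(3)}=\frac12$ for $n\geq2$. In \cite{G} the mixed memory is written as the sign of a sum of patterns with weights $F'(\gamma^{(k)})$. Under the inequalities imposed there on these weights, the two descriptions agree.

\begin{theorem}[Completeness]\label{thm.class}
Let $F$ be $s$-steep, with $s=s(N)$. In each of the following cases, with probability one the conclusion holds for all large $N$.
\begin{itemize}
\item[(i)] If $M\leq\frac18\log_2N$ and $s\geq2^M\ln M$, every local minimum is a mixed memory.
\item[(ii)] If $M\sqrt N\ll s\leq N$, every local minimum is a symmetric mixed memory.
\item[(iii)] For every $\kappa>0$ there is $\rho>0$ such that, if $s\geq\kappa N$ and $M\leq e^{\rho N}$, every local minimum is a symmetric mixed memory.
\end{itemize}
In all three cases every pattern is a strict local minimum.
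\end{theorem}

The exponential factor in (i) is of the right size.

\begin{proposition}\label{prop.sharp}
There is $c>0$ such that for every large fixed $M$ one can find an even $p\geq c\,2^MM^{-3/2}$ with the following property. With probability one, for all large $N$, the dense model of degree $p$ has a strict local minimum that is not a mixed memory.
\end{proposition}

\subsubsection{Extinction of the mixed memories}

We now assume \eqref{profile} and ask which mixed memories are local minima. We begin with finitely many patterns.

\begin{theorem}[Finitely many patterns]\label{thm.fixed}
Let $M\geq3$ be fixed and $(p-1)g'(2)\geq2^M\ln M$. Fix a mixed memory of $n\geq3$ patterns and set $\Delta=g(\gamma^{(1)})-g(\gamma^{(\ell)})\geq0$.
\begin{itemize}
\item[(i)] If $p\,e^{p\Delta}\ll\sqrt N$, it is a strict local minimum with probability tending to one.
\item[(ii)] If $p\,e^{p\Delta}\gg\sqrt N$, it is a local minimum with probability tending to zero.
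\end{itemize}
\end{theorem}

For the dense model with $M$ fixed, Theorems \ref{thm.class} and \ref{thm.fixed} give the exact set of local minima, with probability tending to one:
\begin{center}
\smallskip
\begin{tabular}{ll}
\hline
degree & set of local minima\\
\hline
$2^{M+1}\ln M+1\leq p\ll\ln N$ & all mixed memories\\
$\frac12\log_2N\leq p\ll\sqrt N$ & the symmetric mixed memories\\
$p\gg\sqrt N$ & the signed patterns\\
\hline
\end{tabular}
\smallskip
\end{center}

\begin{remark}
In the modern model with fixed $\beta$, case (ii) applies to every mixed memory with $n\geq3$. This contradicts Theorem 1.7 of \cite{G}, which asserts that each of them is almost surely a fixed point for large $N$. That theorem is not correct for $n\geq3$. The overlaps of a majority with its constituents differ by amounts of order $N^{-1/2}$. The weights $e^{\beta Nm_\mu}$ therefore differ by factors that are exponential in $\sqrt N$, and the heaviest pattern outvotes the others. The estimate of the leading term in \cite{G} treats these factors as a single common one. The case $n=1$ and the theorems of \cite{G} on fixed degree are not affected by this issue.
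\end{remark}

When $p\gg\sqrt N$, a majority survives only if its overlaps happen to be nearly tied. If $M$ grows, there are many chances for this to occur. For odd $n\geq3$ and $u=(u_2,\dots,u_n)\in\R^{n-1}$, put $u_1=0$ and
\begin{equation}\label{psi}
\psi(u)=\min_{x\in\Sigma_n:\ \sum_jx_j>0}\ \frac{\sum_je^{-u_j}x_j}{\sum_je^{-u_j}},\qquad\cA_n=\{u:\psi(u)>0\}.
\end{equation}
Thus $\cA_n$ describes the weights for which weighted voting coincides with the majority. Its volume $|\cA_n|$ is positive and finite. With $\iota=2$ if $F$ is even and $\iota=1$ otherwise, set
\begin{equation}\label{Lambda}
\Lambda_n=\frac{|\cA_n|}{n!\,\sqrt n}\,M^n\left(\frac{\iota\sqrt N}{\sqrt{2\pi}\,g'(\alpha^{(n)})\,p}\right)^{n-1}.
\end{equation}
Let $X_n$ be the number of local minima that are symmetric mixed memories of $n$ patterns, where $\sigma$ and $-\sigma$ are counted once if $F$ is even.

\begin{theorem}[Number of surviving mixtures]\label{thm.count}
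Assume that $M\to\infty$ and $M\sqrt N\ll p\ll N$, and fix an odd $n\geq3$. If $\Lambda_n\to\Lambda\in[0,\infty)$, then $X_n$ converges in law to a Poisson variable of mean $\Lambda$. If $\Lambda_n\to\infty$, then $X_n/\Lambda_n\to1$ in probability.
\end{theorem}

Mixtures of $n$ patterns thus die out at $p\asymp M^{n/(n-1)}\sqrt N$, and triples are the last to go. This leads to our main result. Let $P_N$ be the probability that $E_{N,M}$ has no spurious local minimum, and set
\[
\kappa_c=\frac{\ln2}{2g'(1/2)}.
\]

\begin{theorem}[Critical degree]\label{thm.main}
Assume \eqref{profile}.
\begin{itemize}
\item[(i)] If $M\to\infty$ and $\ln M\ll p\ll N$, then
\[
P_N=\exp\left\{-\frac{\pi}{24\sqrt3}\Bigl(\frac{\iota}{g'(1/2)}\Bigr)^2\frac{M^3N}{p^2}\right\}+o(1).
\]
\item[(ii)] Let $p/N\to\kappa\in(0,\kappa_c)$ and $\ln M\ll N$. Then $P_N\to1$ if $M\ll N^{1/3}$, and $P_N\to0$ if $M\gg N^{1/3}$.
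\item[(iii)] For every $\kappa>\kappa_c$ there is $\rho>0$ such that the following holds if $p\geq\kappa N$ and $M\leq e^{\rho N}$. With probability one, for all large $N$, the local minima are exactly the signed patterns.
\end{itemize}
\end{theorem}

The factor $\iota/g'(1/2)$ equals one for both the dense and the modern profile. For the dense model $\kappa_c=\frac14\ln2$. For the modern model the critical value is $\beta=\frac12\ln2$. As these values are crossed, the load at which the first spurious minimum appears jumps from $N^{1/3}$ to an exponential. We do not optimise $\rho$, and we do not treat $\kappa=\kappa_c$.

The difficulty in these theorems is to control all $2^N$ configurations. At a local minimum only the patterns whose overlaps are nearly maximal matter, and the configuration is a weighted vote among them. If there are few such patterns, a rigidity property of threshold functions forces this vote to be a majority. If there are many, a union bound over votes is too costly. We sum instead over the possible overlap vectors, each of which determines the vote, and use an anti-concentration bound that is uniform in the vote and in the dimension. Counting minima through their order parameters is familiar from annealed computations such as \cite{Gar}. Section \ref{S2} collects the tools. Section \ref{S3} proves Theorem \ref{thm.class} and Proposition \ref{prop.sharp}. Theorems \ref{thm.fixed} and \ref{thm.count} are proved in Section \ref{S4}, and Theorem \ref{thm.main} in Section \ref{S5}.

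\section{Preparatory tools}\label{S2}

Throughout, $N$ is large, $F$ is $s$-steep with $s\geq1$, and
\[
h=2/N,\qquad\tau=\tanh(s/N).
\]
The letters $c,C$ denote positive constants that may change from line to line. In Sections \ref{S2} and \ref{S3} they are absolute.

\subsection{Single spin flips}

Define
\[
a(x)=\tfrac12\bigl[F(x+h)-F(x-h)\bigr],\qquad b(x)=\tfrac12\bigl[F(x+h)+F(x-h)\bigr]-F(x),
\]
so that
\begin{equation}\label{ab}
a(x)+b(x)=\int_x^{x+h}F',\qquad a(x)-b(x)=\int_{x-h}^xF'.
\end{equation}
For a configuration $\sigma$ write $m_\mu=m_\mu(\sigma)$, $a_\mu=a(m_\mu)$ and $b_\mu=b(m_\mu)$. Reversing spin $i$ changes $m_\mu$ by $-h\xi^\mu_i\sigma_i$. Hence
\begin{equation}\label{flip}
E_{N,M}(\sigma^{(i)})-E_{N,M}(\sigma)=\sigma_i\sum_\mu a_\mu\xi^\mu_i-\sum_\mu b_\mu .
\end{equation}
If $F$ is even and a configuration $\sigma$ is under discussion, we always replace $\xi^\mu$ by $-\xi^\mu$ where necessary to make all overlaps non-negative. The overlaps then lie in $I$, where $I=[0,1]$ if $F$ is even and $I=[-1,1]$ otherwise.

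\begin{lemma}\label{lem.ab}
For $x\leq y$ in $I$,
\begin{gather}
0\leq a(x)\leq e^{-s(y-x)}a(y),\label{a1}\\
b(x)>0\quad\text{and}\quad b(x)\geq\tau a(x),\label{a2}\\
a(x)+b(x)\leq e^{-s(y-x-h)}\bigl(a(y)-b(y)\bigr)\quad\text{if }y\geq x+h.\label{a3}
\end{gather}
If $M\leq e^{s/2}$ and the mutual overlaps of the patterns are at most $\frac14$ in absolute value, then every pattern is a strict local minimum.
\end{lemma}

\begin{proof}
The function $F$ is strictly convex, so $b>0$. Steepness and \eqref{ab} give \eqref{a3}. If $F$ is not even, they also give \eqref{a1} and $a-b\leq e^{-sh}(a+b)$, which is $b\geq\tau a$.

If $F$ is even, write $F(x)=F(0)+G(x)+G(-x)$ with $G'=F'\mathbf 1_{(0,2]}$ and $G(0)=0$. The function $e^{-sx}G'(x)$ is non-negative and non-decreasing on $[-2,2]$. So the functions $a_G,b_G$ built from $G$ satisfy \eqref{a1} and $b_G\geq\tau a_G$ on $[-1,1]$. For $0\leq x\leq y$ we obtain
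\[
0\leq a(x)=a_G(x)-a_G(-x)\leq e^{-s(y-x)}a_G(y)-a_G(-y)\leq e^{-s(y-x)}a(y),
\]
and $b(x)=b_G(x)+b_G(-x)\geq\tau a_G(x)\geq\tau a(x)$.

Finally, at a pattern, \eqref{a3} shows that \eqref{flip} is at least $(a(1)-b(1))(1-(M-1)e^{-s/2})>0$.
\end{proof}

\subsection{Threshold functions}

In this paper a \emph{threshold function} is a map $f(x)=\sign(w,x)$ on $\Sigma_k$, where $w\in[0,\infty)^k$ and the inner product $(w,x)$ vanishes nowhere on $\Sigma_k$. Its \emph{Chow parameters} \cite{Chow} are $\hat f_j=2^{-k}\sum_xf(x)x_j$. The following facts are classical.

\begin{lemma}\label{lem.chow}
Let $f$ be a threshold function on $\Sigma_k$ and let $j\neq l$.
\begin{itemize}
\item[(i)] $\hat f_j$ is the fraction of the $2^{k-1}$ edges in direction $j$ along which $f$ changes. In particular $\hat f_j\in2^{1-k}\Z$, and $\hat f_j=0$ if and only if $f$ does not depend on $x_j$.
\item[(ii)] If $w_l\geq w_j$, then $\hat f_j\leq\frac12$.
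\item[(iii)] If $\hat f_j=\hat f_l$, then $f$ is symmetric in $x_j,x_l$. If all Chow parameters are equal, then $k$ is odd and $f$ is the majority function $\maj$.
\end{itemize}
\end{lemma}

\begin{proof}
Assertion (i) holds because $f$ is monotone. The difference $\hat f_l-\hat f_j$ is a positive multiple of the sum, over the other coordinates, of $f|_{x_l=1,x_j=-1}-f|_{x_l=-1,x_j=1}$. If $w_l\geq w_j$, all terms are non-negative. So $\hat f_l\geq\hat f_j$, with equality only if $f$ is symmetric in $x_j,x_l$. Also $\hat f_l+\hat f_j\leq2^{-k}\sum_x|x_l+x_j|=1$, which gives (ii). Lastly, a symmetric, monotone and odd function with values $\pm1$ exists only for odd $k$, and is then the majority.
\end{proof}

As in \cite{KP,G}, we compare a few random patterns with the full cube. We call $k$ patterns \emph{$\delta$-balanced} if the empirical law $\nu$ of their $N$ columns satisfies $\sum_{x\in\Sigma_k}|\nu(x)-2^{-k}|\leq\delta$. This property passes to subsets and is preserved by sign changes. It implies that a function of the columns bounded by one has its empirical mean within $\delta$ of its mean over $\Sigma_k$. If $\delta<2^{-k}$, every column occurs. By Hoeffding's inequality,
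\begin{equation}\label{bal}
\P\bigl(\text{some set of at most $k$ patterns is not $\delta$-balanced}\bigr)\leq2^{k+1}M^ke^{-2N\delta^24^{-k}}.
\end{equation}

The next estimate is proved by the Fourier method for concentration functions (see \cite{Hal}). What matters is that its constant depends neither on $f$ nor on $k$.

\begin{lemma}[Anti-concentration]\label{lem.anti}
Let $2\leq k\leq\sqrt N$ and let $f$ be a threshold function on $\Sigma_k$ whose largest weight is $w_1$. Put $\sigma_i=f(\xi^1_i,\dots,\xi^k_i)$ and $D_j=\frac12\sum_i\sigma_i(\xi^1_i-\xi^j_i)$ for $2\leq j\leq k$. Then
\[
\sup_{d\in\Z^{k-1}}\P(D=d)\leq\bigl(C/\sqrt N\bigr)^{k-1}.
\]
\end{lemma}

\begin{proof}
Since $f$ is odd, the vectors $\sigma_i(\xi^1_i,\dots,\xi^k_i)$ are independent copies of a vector $X$ that is uniform on the half-cube $H=\{f=1\}$. For $\theta'=(\theta_2,\dots,\theta_k)\in[-\frac\pi2,\frac\pi2]^{k-1}$ put $\theta_1=-\sum_{j\geq2}\theta_j$ and $\phi(\theta')=\E e^{\mathrm i(\theta,X)}$. By Fourier inversion,
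\[
\P(D=d)\leq\pi^{1-k}\int|\phi(\theta')|^N\,d\theta'.
\]
Let $r=\min\{\|\theta'\|_2,\frac1{10}\}$. We claim that
\begin{equation}\label{char}
1-|\phi(\theta')|\geq cr^2.
\end{equation}
This yields the bound $(C/\sqrt N)^{k-1}+e^{-cN}$, and the second term can be absorbed in the first because $k\leq\sqrt N$.

Fix $j\geq2$. By Lemma \ref{lem.chow}, a fraction $1-\hat f_j\geq\frac12$ of the points of $H$ come in pairs that differ only in coordinate $j$. Therefore $1-|\phi|\geq\frac12(1-\cos\theta_j)$. This proves \eqref{char} if $|\theta_j|\geq r/20$ for some $j\geq2$.

Otherwise choose $L\subset\{2,\dots,k\}$ such that $v^2=\sum_{j\in L}\theta_j^2\in[r^2,2r^2]$. Let $x$ be uniform on $\Sigma_k$ and $S=\sum_{j\in L}\theta_jx_j$. By the Berry--Esseen inequality, the distribution function of $S/v$ is within $\max_{j\in L}|\theta_j|/v\leq\frac1{20}$ of the standard normal one. So $S$ lies in any given interval of length $v/5$ with probability at most $0.18$. Moreover $\P(|S|\geq1)\leq v^2\leq0.02$. Conditioning on the coordinates outside $L$, we find that for every $\omega\in\R$,
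\[
\P\bigl(\operatorname{dist}((\theta,x)-\omega,\,2\pi\Z)\leq v/10\bigr)\leq\tfrac15 .
\]
With $X$ in place of $x$ this probability is at most $\frac25$. Taking $\omega=\arg\phi$ gives
\[
1-|\phi|=\E\bigl[1-\cos((\theta,X)-\omega)\bigr]\geq\tfrac35\bigl(1-\cos(v/10)\bigr),
\]
and \eqref{char} follows.
\end{proof}

\section{Reduction to the active patterns}\label{S3}

Given a configuration, let $m_*=\max_\mu m_\mu$ and $a_*=a(m_*)$. Its \emph{active set} is
\[
K=\{\mu:m_\mu\geq m_*-\eta\},\qquad\eta=s^{-1}\ln(MN^2).
\]
We call a local minimum \emph{regular} if $|K|$ is odd, all $2^{|K|}$ columns of the active patterns occur, and the configuration is the majority of these patterns.

\begin{lemma}\label{lem.active}
Let $\sigma$ be a local minimum. Then $m_*\geq\tau$, and for all $i$,
\begin{equation}\label{margin}
\sigma_i\sum_{\mu\in K}a_\mu\xi^\mu_i\ \geq\ \sum_{\mu\in K}b_\mu-\frac{a_*}{N^2}\ \geq\ \frac\tau2a_*>0 .
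\end{equation}
If moreover $|K|\leq k$, $\eta\leq2^{-k}$ and the active patterns are $2^{-k-2}$-balanced, then $\sigma$ is regular.
\end{lemma}

\begin{proof}
Averaging \eqref{flip} over $i$ gives $\sum a_\mu m_\mu\geq\sum b_\mu$. By \eqref{a2}, this implies $a_*>0$ and $m_*\geq\tau$. By \eqref{a1}, $\sum_{\mu\notin K}a_\mu\leq a_*/N^2$. Now \eqref{margin} follows from \eqref{flip}, \eqref{a2} and $\tau\geq2/N^2$.

Under the additional assumptions every column occurs. By \eqref{margin}, the weights $(a_\mu)_{\mu\in K}$ then define a threshold function $f$, and $\sigma_i$ is its value at the $i$-th column. Hence $|\hat f_\mu-m_\mu|\leq2^{-k-2}$ for $\mu\in K$. Any two Chow parameters differ by at most $\eta+2^{-k-1}<2^{1-k}$, so they are equal by Lemma \ref{lem.chow}(i). Lemma \ref{lem.chow}(iii) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm.class}}

In cases (ii) and (iii) we prove the stronger statement that every local minimum is regular. In cases (i) and (ii) let $k_0=\lfloor\frac18\log_2N\rfloor$. There $M\leq\sqrt N$, and by \eqref{bal} and the Borel--Cantelli lemma we may assume that all sets of at most $k_0$ patterns are $2^{-k_0-2}$-balanced.

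\smallskip\noindent\textbf{Case (i).}
Let $\sigma$ be a local minimum. All columns of the $M$ patterns occur. By \eqref{flip} and \eqref{a2}, the weights $(a_\mu)_{\mu\leq M}$ define a threshold function $f$ on $\Sigma_M$ with $\sigma_i=f(\xi^1_i,\dots,\xi^M_i)$. We have $|\hat f_\mu-m_\mu|\leq2^{-M-2}$.

Let $B_1,\dots,B_\ell$ be the level sets of $\mu\mapsto\hat f_\mu$ that correspond to its positive values, in decreasing order. By Lemma \ref{lem.chow}, $f$ is invariant under permutations within each $B_k$ and under sign changes of the remaining coordinates. Averaging the inequality $f(x)\sum a_\mu x_\mu>0$ over these symmetries gives
\begin{equation}\label{lex}
f(x)\sum_{k=1}^\ell\bar a_kS_k(x)>0\quad\text{for all }x\in\Sigma_M,
\end{equation}
where $S_k(x)=\sum_{\mu\in B_k}x_\mu$ and $\bar a_k>0$ is the mean of $a_\mu$ over $B_k$.

If $\hat f_\mu>\hat f_\nu$, then $m_\mu-m_\nu\geq2^{-M}$, and \eqref{a1} gives $a_\nu\leq a_\mu/M$. Thus $\bar a_k>\sum_{j>k}|B_j|\bar a_j$, and $f(x)$ is the sign of the first non-zero $S_k(x)$. No block other than the last has odd size, since $f$ depends on the later blocks. The last block has odd size, since otherwise the sum in \eqref{lex} would vanish for some $x$. So $\sigma$ is a mixed memory.

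\smallskip\noindent\textbf{Case (ii).}
Here $\eta\leq3s^{-1}\ln N\leq2^{-k_0}$. By Lemma \ref{lem.active} it suffices to exclude local minima with $|K|=k>k_0$. To such a minimum we attach the following data:
\begin{itemize}
\item its $k$ active signed patterns, with one of maximal overlap singled out and labelled $1$;
\item the value of $m_*$;
\item the integers $d_j=\frac N2(m_*-m_j)\in[0,N\eta/2]$ for the other $k-1$ active patterns.
\end{itemize}
Since $s\leq N$, the number of possible data is at most
\[
k\,2^k\binom Mk(N+1)\Bigl(\frac{3N\ln N}{s}\Bigr)^{k-1}.
\]
The data determine the weights $(a_j)_{j\in K}$, of which $a_1$ is the largest. Increase $a_1$ by a small amount. This produces a threshold function $f$, depending only on the data, which agrees with $\sign\sum a_jx_j$ wherever this sum is non-zero. By \eqref{margin}, a local minimum with these data is obtained by applying $f$ to the columns of the chosen signed patterns. Its existence therefore implies the event $D=d$ of Lemma \ref{lem.anti} for these patterns.

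We have $\binom Mk\leq(eM/k)^k$ and $\ln N\leq6k$. So the probability that some local minimum has $|K|>k_0$ is at most
\[
\sum_{k>k_0}2eM(N+1)\Bigl(\frac{CM\sqrt N}{s}\Bigr)^{k-1}.
\]
Since $M\sqrt N/s\to0$ and $k_0\asymp\ln N$, this decays faster than any power of $N$, and the Borel--Cantelli lemma applies.

\smallskip\noindent\textbf{Case (iii).}
Let $\tau_0=\tanh\kappa$, now take $k_0=\lceil8/\tau_0^2\rceil$, and fix any $0<\delta\leq2^{-k_0-2}$. Choose $\rho>0$ with $k_0\rho\leq\delta^24^{-k_0}$ and $\rho\leq\kappa2^{-k_0-1}$. By \eqref{bal} we may assume that all sets of at most $k_0$ patterns are $\delta$-balanced. For large $N$ we have $\eta\leq2^{-k_0}\leq\tau_0/2$. At a local minimum every active pattern thus has overlap at least $\tau_0/2$. By the Cauchy--Schwarz inequality,
\[
\frac{\tau_0^2}4\leq\Bigl(\frac1{|K|}\sum_{\mu\in K}m_\mu\Bigr)^2\leq\frac1{N|K|^2}\Bigl\|\sum_{\mu\in K}\xi^\mu\Bigr\|_2^2\leq\frac1{|K|}+\delta .
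\]
As $\delta\leq\tau_0^2/8$, we get $|K|\leq k_0$, and Lemma \ref{lem.active} applies.

\smallskip
In all three cases the last assertion of Lemma \ref{lem.ab} shows that the patterns are strict local minima.\qed

\subsection{Proof of Proposition \ref{prop.sharp}}

Let $n=2l+1\in\{M-1,M\}$, and let $z\in\Sigma_n$ have exactly $l$ coordinates equal to $+1$. Let $f$ be obtained from the majority by reversing its values at $z$ and $-z$. Then $\hat f_j=\alpha^{(n)}+2^{2-n}z_j$.

Give weight $r>1$ to the coordinates with $z_j=1$ and weight $1$ to the others. The weighted sum is $S+(r-1)S'$, where $S$ is the sum of all coordinates of $x$ and $S'$ that of the heavy ones. At $x=z$ it equals $-1+(r-1)l$. If $S<0$ and $x\neq z$, then $S'\leq l-2$. So these weights represent $f$ whenever
\begin{equation}\label{window}
1+\frac1l<r<1+\frac1{l-2}.
\end{equation}
For the weights $\hat f_j^{\,p-1}$ we have $\ln r=(p-1)\vartheta$, where $\vartheta\asymp2^{-n}\sqrt n$ as $n\to\infty$ because $\alpha^{(n)}\asymp n^{-1/2}$. Condition \eqref{window} confines $\ln r$ to an interval of length of order $n^{-2}$, whose points are of order $n^{-1}$. For large $n$ it is therefore met by some even $p\asymp2^nn^{-3/2}$.

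Fix this $p$ and put $\sigma_i=f(\xi^1_i,\dots,\xi^n_i)$. Almost surely the overlaps converge to $\hat f_j$ for $j\leq n$ and to zero otherwise. Since $a/h\to F'$ and $b/h\to0$ uniformly, \eqref{flip} shows that $\sigma$ is a strict local minimum for large $N$. It is not a mixed memory, because distinct non-zero limiting overlaps of a mixed memory differ by a factor of at least two.\qed

\subsection{The expected number of regular minima}

For $R\geq0$, let $W_n(R)$ be the number of regular local minima with $|K|=n$ and $s(m_*-\min_{\mu\in K}m_\mu)\geq R$.

\begin{proposition}\label{prop.first}
If $1\leq s\leq N$, then for all odd $n\geq3$ and all $R\geq0$,
\[
\E W_n(R)\leq e^{-R}M\bigl(CM\sqrt N/s\bigr)^{n-1}.
\]
\end{proposition}

\begin{proof}
Since all columns must occur, we may assume $n\leq\log_2N$. Write $n=2l+1$ and $\lambda=2s/N\leq2$, so that $\tau\geq\lambda/4$. Label the active patterns of a regular minimum so that $m_1\geq\dots\geq m_n$, and let $d_j=\frac N2(m_1-m_j)$. Apply \eqref{margin} at a site where the first $l$ patterns disagree with the last $l+1$. Since $a_2+\dots+a_l\geq a_{l+1}+\dots+a_{n-2}$, we get $a_{n-1}+a_n-a_1\geq\tau a_1/2$. By \eqref{a1},
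\begin{equation}\label{tent}
e^{-\lambda d_{n-1}}+e^{-\lambda d_n}\geq1+\lambda/8 .
\end{equation}
It follows that $e^{-\lambda d_n}\geq\lambda/8$ and $e^{-\lambda d_{n-1}}\geq\frac12$. The latter gives
\[
\lambda d_{n-1}\leq2(1-e^{-\lambda d_{n-1}})\leq2e^{-\lambda d_n}.
\]
Given $d_n$, each of $d_2,\dots,d_{n-1}$ thus takes at most $10e^{-\lambda d_n}/\lambda$ values. The number of possible vectors $d$ with $\lambda d_n\geq R$ is at most
\[
\sum_{d_n\geq R/\lambda}\bigl(10e^{-\lambda d_n}/\lambda\bigr)^{n-2}\leq e^{-R}(10/\lambda)^{n-1}.
\]
There are at most $(2M)^n$ ordered tuples of signed patterns. For each tuple and each $d$, apply Lemma \ref{lem.anti} with $f=\maj$.
\end{proof}

Suppose that $M\sqrt N\ll s\leq N$. With probability tending to one all local minima are then regular, and summing Proposition \ref{prop.first} over $n$ gives
\begin{align}
\P(\text{there is a spurious local minimum})&\leq CM^3N/s^2+o(1),\label{sum3}\\
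\P(\text{there is a local minimum with }|K|\geq5)&\leq CM^5N^2/s^4+o(1).\label{sum5}
\end{align}
Note that these bounds hold for every $s$-steep activation.

\section{Conditions for the stability of mixed memories}\label{S4}

From now on $F$ satisfies \eqref{profile}, and constants may depend on $g$ and on other fixed parameters.

\subsection{Proof of Theorem \ref{thm.fixed}}

Let $\sigma$ be the mixed memory and $s=(p-1)g'(2)$. By the central limit theorem, $m_\mu=\gamma^{(k)}+O_\P(N^{-1/2})$ for $\mu\in B_k$, and $m_\mu=O_\P(N^{-1/2})$ outside the blocks. The numbers $\gamma^{(1)}>\dots>\gamma^{(\ell)}>0$ belong to $2^{1-M}\Z$.

(i) Put $w_k=F'(\gamma^{(k)})$. Then $w_{k+1}\leq w_k/M$ and $w_\ell=e^{-(p-1)\Delta}w_1$. A non-zero sum over a block of even size is at least $2$ in absolute value. Therefore
\[
\sigma_i\sum_kw_k\sum_{\mu\in B_k}\xi^\mu_i\geq w_\ell\qquad\text{for all }i.
\]
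For $\mu\in B_k$, the assumption $pe^{p\Delta}\ll\sqrt N$ gives
\[
a_\mu/h=w_k\bigl(1+O_\P(p/\sqrt N)\bigr)=w_k+o_\P(w_\ell),\qquad b_\mu/h=O_\P(w_kp/N)=o_\P(w_\ell).
\]
At most $M-3$ patterns lie outside the blocks. By \eqref{a3}, with probability tending to one each of them satisfies $a_\mu+b_\mu\leq a_\nu/M$, where $\nu\in B_\ell$. So \eqref{flip} is at least $hw_\ell(3/M-o_\P(1))$, uniformly in $i$.

(ii) Let pattern $1$ have the largest overlap in $B_1$, let pattern $2$ be another member of $B_1$, and let $\nu\in B_\ell\setminus\{1,2\}$. With probability tending to one all columns in $\Sigma_M$ occur. Choose a column $x$ with $x_1=-1$ and $x_2=x_\nu=1$, in which every block sums to zero once $x_\nu$ is left out. The voting rule gives $+1$ at $x$. It gives $-1$ at the column obtained by reversing $x_1,x_2,x_\nu$. If $\sigma$ is a local minimum, adding \eqref{flip} for these two columns yields
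\begin{equation}\label{triangle}
a_1<a_2+a_\nu .
\end{equation}
For any two members of $B_1$, the difference of their overlaps multiplied by $\sqrt N$ is asymptotically normal with variance $2$. So these rescaled differences are bounded away from zero in probability.

By passing to subsequences, it suffices to treat two cases. If $p\gg\sqrt N$, then \eqref{a1} shows that $a_2/a_1$ and $a_\nu/a_1$ tend to zero in probability. If $p=O(\sqrt N)$, then \eqref{a1} shows that $(1-a_2/a_1)\sqrt N/p$ is bounded away from zero in probability, whereas $a_\nu/a_1=O_\P(e^{-p\Delta})=o_\P(p/\sqrt N)$. In both cases the probability of \eqref{triangle} tends to zero.\qed

\subsection{Nearly tied majorities}

In this subsection $n\geq3$ is odd and fixed, and
\begin{equation}\label{standing}
M\to\infty,\qquad\ln M\ll p,\qquad p=O(N).
\end{equation}
We take $s=\min\{(p-1)g'(2),N\}\asymp p$, and write $\eps=\sqrt N/p$ and $g'_n=g'(\alpha^{(n)})$.

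Let $A$ range over the sets of $n$ signed patterns with distinct indices, keeping only one of $A$ and $-A$ when $F$ is even. There are $\iota^{n-1}\binom Mn$ such sets. Let $\sigma^A$ be the majority of $A$, let $m_1,\dots,m_n$ be its overlaps with the members of $A$ in a fixed order, and put
\[
U^A=(p-1)g'_n\,(m_1-m_j)_{2\leq j\leq n}.
\]
By \eqref{bal} there is a sequence $\delta_N\to0$ such that the event $\Omega_N$, that all sets of at most $n+1$ patterns are $\delta_N$-balanced, has probability tending to one. On $\Omega_N$ the overlaps of $\sigma^A$ are $\alpha^{(n)}+o(1)$ on $A$ and $o(1)$ elsewhere. In particular the $\sigma^A$ are distinct, and none is a signed pattern.

\begin{lemma}\label{lem.stab}
Fix $R>0$. On $\Omega_N$, uniformly over the sets $A$ with $\|U^A\|_\infty\leq R$, the configuration $\sigma=\sigma^A$ satisfies
\[
\frac{\min_i\bigl[E_{N,M}(\sigma^{(i)})-E_{N,M}(\sigma)\bigr]}{a_1+\dots+a_n}=\psi(U^A)-\tanh\Bigl(\frac{p\,g'_n}{N}\Bigr)+o(1).
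\]
\end{lemma}

\begin{proof}
By \eqref{profile}, \eqref{ab} and the continuity of $g'$, the members of $A$ satisfy
\[
\frac{a_j}{a_1}=e^{-U^A_j}+o(1),\qquad\frac{a_j+b_j}{a_j-b_j}=e^{(p-1)h(g'_n+o(1))}.
\]
The second relation gives $b_j/a_j=\tanh(pg'_n/N)+o(1)$. By \eqref{a3}, the sum of $a_\mu+b_\mu$ over the other patterns is at most $Me^{-s\alpha^{(n)}/2}a_1=o(a_1)$. All columns of $A$ occur, so the claim follows from \eqref{flip} and \eqref{psi}.
\end{proof}

We use two standard facts on a sum $S_N$ of $N$ independent copies of a bounded, centred, $\Z^r$-valued vector with invertible covariance $\Gamma$ (see \cite[\S7]{Sp}). First, $\sup_d\P(S_N=d)=O(N^{-r/2})$. Second, if zero and the coordinate unit vectors all have positive probability, then $\P(S_N=d)\sim(2\pi N)^{-r/2}(\det\Gamma)^{-1/2}$, uniformly for $d$ in a ball of radius $o(\sqrt N)$ about the origin.

\begin{lemma}\label{lem.count}
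Assume \eqref{standing} and $\eps\to0$. Let $\cB\subset\R^{n-1}$ be a bounded neighbourhood of $0$ whose boundary has measure zero, and let $Y(\cB)$ be the number of sets $A$ with $U^A\in\cB$.
\begin{itemize}
\item[(i)] $\E Y(\cB)\asymp\Lambda_n$. If $p\ll N$, then $\E Y(\cB)\sim\Lambda_n|\cB|/|\cA_n|$.
\item[(ii)] If $\Lambda_n\to\infty$, then $Y(\cB)/\E Y(\cB)\to1$ in probability.
\item[(iii)] If $\Lambda_n$ is bounded, the total variation distance between the law of $Y(\cB)$ and the Poisson law of the same mean tends to zero.
\end{itemize}
\end{lemma}

\begin{proof}
We first check that $0<|\cA_n|<\infty$, so that $\Lambda_n\asymp M^n\eps^{n-1}$. The set $\cA_n$ is open and $\psi(0)=1/n$. Relabelling the $n$ weights acts on $u$ by linear maps that preserve both volume and $\cA_n$. On the part of $\cA_n$ where $0\leq u_2\leq\dots\leq u_n$, the argument leading to \eqref{tent} gives $e^{-u_{n-1}}+e^{-u_n}>1$. Hence $u_{n-1}\leq2e^{-u_n}$ there, and the volume is finite.

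The vector $D^A=\frac N2(m_1-m_j)_{j\geq2}$ is a sum of $N$ independent copies of $\bigl(\frac12\maj(x)(x_1-x_j)\bigr)_{j\geq2}$, with $x$ uniform on $\Sigma_n$. This step is centred. It takes the value zero and each coordinate unit vector with positive probability. Its covariance has entries $\frac14(1+\delta_{jl})$ and determinant $n4^{1-n}$. Since $N/p\ll\sqrt N$, we have
\[
\P(D^A=d)\sim n^{-1/2}\bigl(2/(\pi N)\bigr)^{(n-1)/2}
\]
uniformly over the values $d$ for which $U^A\in\cB$. The number of these values is of order $(N/p)^{n-1}$. If $p\ll N$, it is asymptotic to $|\cB|\,(N/(2pg'_n))^{n-1}$. Multiplying by $\iota^{n-1}\binom Mn$ proves (i).

Now consider two sets $A\neq A'$. Regarded as functions of a column, the coordinates of the step of $D^A$ span the $(n-1)$-dimensional space
\[
V_A=\Bigl\{\maj(x)\sum_jt_jx_j:\ \sum_jt_j=0\Bigr\},
\]
where $x_1,\dots,x_n$ are the entries of the members of $A$. Let $r=\dim(V_A+V_{A'})$, and select $r$ coordinates of $(D^A,D^{A'})$ whose steps are linearly independent. These steps are centred, so their covariance is invertible. If $U^A,U^{A'}\in\cB$, each selected coordinate takes one of $O(N/p)$ values. Hence
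\[
\P(U^A\in\cB,\ U^{A'}\in\cB)\leq C\eps^r .
\]

Suppose that some index of $A$, say that of $x_n$, does not occur in $A'$. An element of $V_A\cap V_{A'}$ then does not depend on $x_n$. Taking $x_1=\dots=x_{n-1}=1$ shows that $t_n=0$. On the set $x_1+\dots+x_{n-1}=0$ the element equals $x_n\sum_{j<n}t_jx_j$, so this last sum vanishes there. This forces $t_1=\dots=t_{n-1}$, and thus $t=0$. In this case $r=2n-2$.

Suppose next that $A$ and $A'$ have the same indices. As $A'\neq\pm A$, we may assume that their signs agree at the first index and differ at the second. Then $V_{A'}$ contains a function of absolute value $|x_1+x_2|$. Every element of $V_A$ vanishes at $x=(1,\dots,1)$, and this function does not. In this case $r\geq n$.

Write $A\sim A'$ if the two sets share an index, and let $I_A$ be the indicator of $\{U^A\in\cB\}$. Then $I_A$ is independent of the family $(I_{A'})_{A'\not\sim A}$, and
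\begin{align*}
Q&:=\sum_{A\sim A'}\E I_A\,\E I_{A'}+\sum_{A\sim A',\,A\neq A'}\E I_AI_{A'}\\
&\ \leq C\bigl(M^{2n-1}\eps^{2n-2}+M^n\eps^n\bigr)\leq C\bigl(\Lambda_n^2/M+\eps\Lambda_n\bigr).
\end{align*}
The variance of $Y(\cB)$ is at most $\E Y(\cB)+Q$, which gives (ii). By the Chen--Stein bound \cite[Theorem 1]{AGG}, the distance in (iii) is at most $2Q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.count}}

The assumptions imply \eqref{standing}, $\eps\to0$ and $M\sqrt N\ll s\leq N$. We may therefore assume that $\Omega_N$ holds and that all local minima are regular. If $\sigma^A$ is a local minimum, its active set is contained in $A$ because $\eta\to0$. It equals $A$ because the majority of $A$ depends on each of its members.

For $R>0$ and $0<\delta<1/n$ let
\[
\cB^-=\{\|u\|_\infty\leq R,\ \psi(u)>\delta\},\qquad\cB^+=\{\|u\|_\infty\leq R,\ \psi(u)>-\delta\}.
\]
Each level set of $\psi$ lies in a finite union of zero sets of non-trivial real-analytic functions, and so has measure zero. Thus Lemma \ref{lem.count} applies to $\cB^\pm$. Since $p\ll N$, Lemma \ref{lem.stab} shows that with probability tending to one,
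\[
Y(\cB^-)\leq X_n\leq Y(\cB^+)+W_n(cR).
\]
By Lemma \ref{lem.count}(i) and Proposition \ref{prop.first}, the expected difference between the upper and the lower bound is at most
\[
C\Lambda_n\bigl(|\cB^+\setminus\cB^-|+e^{-cR}+o(1)\bigr),
\]
with $c,C$ independent of $R$ and $\delta$. If we let $N\to\infty$, then $\delta\to0$, and then $R\to\infty$, the bracket tends to zero and $|\cB^-|\to|\cA_n|$. Both assertions now follow from Markov's inequality and from Lemma \ref{lem.count} applied to $\cB^-$.\qed

\section{The critical degree}\label{S5}

The value $\kappa_c$ is characterised by $\tanh(\kappa_cg'(1/2))=\frac13$, and $\frac13$ is the margin $\psi(0)$ of an exactly tied triple. We first show that below $\kappa_c$ triples survive as soon as there are enough of them.

\begin{lemma}\label{lem.exist}
Assume that $M\to\infty$, $\ln M\ll p$, $\limsup p/N<\kappa_c$ and $M^3N/p^2\to\infty$. Then with probability tending to one there is a spurious strict local minimum.
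\end{lemma}

\begin{proof}
Take $n=3$. Choose a small closed square $\cB$ centred at $0$ such that
\[
\min_{\cB}\psi>\limsup_N\tanh\bigl(pg'(1/2)/N\bigr).
\]
By Lemma \ref{lem.stab} it suffices to show that $\P(Y(\cB)\geq1)\to1$. Passing to subsequences, we may assume that $\eps\to0$ or that $\eps$ is bounded away from zero. In the first case the claim follows from Lemma \ref{lem.count}. In the second, $\P(U^A\in\cB)$ is bounded away from zero by the central limit theorem, and $\lfloor M/3\rfloor$ disjoint triples provide independent trials.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
(i) The set $\cA_3$ consists of the $u$ for which $1,e^{-u_2},e^{-u_3}$ are the sides of a triangle. As in \cite{Pa}, we split it into three parts of equal area according to the longest side, and find
\[
|\cA_3|=3\int_0^\infty-\ln(1-e^{-u})\,du=\frac{\pi^2}2 .
\]
By \eqref{Lambda}, the assertion is then that $P_N=e^{-\Lambda_3}+o(1)$. We may assume that $\Lambda_3$ converges in $[0,\infty]$. If the limit is infinite, Lemma \ref{lem.exist} gives $P_N\to0$. If it is finite, then $M\sqrt N\ll p$ and $M^5N^2/p^4\asymp\Lambda_3^2/M\to0$. By Section \ref{S3} and \eqref{sum5}, with probability tending to one every spurious minimum is the majority of three signed patterns. Hence $P_N=\P(X_3=0)+o(1)$, and Theorem \ref{thm.count} applies.

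(ii) Here $s\asymp N$. If $M\ll N^{1/3}$, use \eqref{sum3}. If $M\gg N^{1/3}$, use Lemma \ref{lem.exist}.

(iii) For large $N$ the function $F$ is $\frac12\kappa g'(2)N$-steep. We run case (iii) of the proof of Theorem \ref{thm.class}, with $\delta$ so small that
\[
t:=\tanh\bigl((\kappa-\delta)\,g'(\tfrac12+2\delta)\bigr)>\tfrac13 .
\]
This provides $\rho>0$ such that, almost surely for large $N$, every pattern is a strict local minimum and every local minimum is regular. Moreover its active patterns are $\delta$-balanced, with overlaps bounded away from zero.

Suppose that a local minimum has $|K|=n\geq3$. For $\mu\in K$ we have $h<m_\mu\leq\alpha^{(n)}+\delta\leq\frac12+\delta$. By \eqref{ab} and the concavity of $g$,
\[
\frac{a_\mu+b_\mu}{a_\mu-b_\mu}\geq e^{(p-1)h\,g'(1/2+2\delta)},\qquad\text{so that}\quad b_\mu\geq t\,a_\mu .
\]
Average the first inequality in \eqref{margin} over the columns $x\in\Sigma_n$ with $\sum_jx_j=1$, all of which occur. This gives
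\[
\frac1n\sum_{\mu\in K}a_\mu\geq\Bigl(t-\frac1{N^2}\Bigr)\sum_{\mu\in K}a_\mu ,
\]
which is impossible for large $N$, since $t>\frac13\geq\frac1n$. Every local minimum therefore has $|K|=1$ and is a signed pattern.
\end{proof}

\end{document}
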